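# Tight Consistency–Robustness Trade-offs for Detecting Malicious EVs with a Constant Number of Tests per User

Claude

*Autonomous unpublished manuscript*

## Abstract

Group testing guided by machine-learned (ML) advice has been proposed for finding malicious electric vehicles (EVs) in vehicle-to-grid (V2G) systems. The existing scheme may test one driver about $\log n$ times. We study error-free algorithms that test each of $n$ drivers at most $\Delta$ times, for a fixed $\Delta\ge2$. The true and predicted probabilities each sum to at most $d$, and regret is measured against a sufficiently large constant multiple of $\sum_i p_i^{1-1/\Delta}$.

Let $R=d(n/d)^{1/\Delta}$ and $\ln^2n\le C\le R$. We prove that the best robustness of an $O(C)$-consistent algorithm is
$$\Theta\big(R+(n/C)^{1/(\Delta-1)}\big)\ \text{ with randomization},\qquad \Theta\big(R+(nd^{\Delta-2}/C)^{1/(\Delta-1)}\big)\ \text{ without}.$$
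We also determine the optimal regret at every KL prediction error, up to constant factors and an additive $O(C)$. Finally, when $\Delta\to\infty$ and $\Delta=o(\log(n/d))$, our search procedure finds $d$ malicious users without advice in $(1/e+o(1))\Delta R$ tests. This improves the known upper bound by a factor $e$ and meets the lower bound of Tan and Scarlett.

## 1 Introduction

A V2G operator relies on parked vehicles to supply the energy their drivers have promised. To find drivers who break that promise, Wu, Wang and Li [1] propose connecting chosen subsets of EVs to a single sensor. Their algorithm, GTUA, uses predicted probabilities of misbehavior and discards those below a safety threshold. They state a regret bound linear in the prediction error, together with $O(d)$-consistency and $O(d\log n)$-robustness.

GTUA is built from binary searches, so one vehicle may take part in order $\log n$ tests. Each test interferes with that vehicle's charging, and an operator would want to cap this number. We ask how much of the guarantee survives such a cap. The difficulty is that a cap makes trust irreversible. When a large pool of supposedly honest users tests positive, all of its members have lost one of their few tests.

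### 1.1 Previous Work

Without a cap, adaptive testing with correct priors costs about the entropy [2, 3]. Hwang [4] optimized two-stage pooling for unequal probabilities.

Caps on tests per item were studied for non-adaptive designs in [5, 6]. For adaptive algorithms with $d=\Theta(n^\theta)$ defectives, $0<\theta<1$, and $\Delta=o(\log n)$, Tan and Scarlett [7] proved that $e^{-1-o(1)}\Delta d(n/d)^{1/\Delta}$ tests are necessary. Splitting in $\Delta$ stages, which goes back to Li [8], uses about $\Delta d(n/d)^{1/\Delta}$ tests [7, 9]. To our knowledge, this factor $e$ has remained open, and untrusted advice has not been studied under a cap.

De Bonis [10] instead limits the total number of positive outcomes. In that model, Damaschke [11] obtained the optimal limiting constant by shrinking the pools after negative outcomes. We borrow this idea. The obstacle under a cap is that the users left over by a search have already spent some of their tests. We also use the doubling of pool sizes familiar from competitive group testing [12].

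### 1.2 Contributions

For fixed $\Delta$ and the benchmark of Section 2.2, we make three contributions: (1) we give an algorithm, GTLP, and bound its regret at every prediction error (Theorem 1); (2) we prove matching lower bounds for all error-free algorithms (Theorem 2); (3) we deduce a polynomial trade-off between consistency and robustness, in which randomization helps exactly when $\Delta\ge3$ (Corollary 1). In addition, (4) we close the factor $e$ above when $\Delta\to\infty$ and $\Delta=o(\log(n/d))$ (Theorem 3).

## 2 Problem Formulation

**Detection Model with Limited Participation.** Each user $i\in[n]$ belongs to the malicious set $X$ independently with probability $p_i$. A test on a pool is positive if and only if the pool meets $X$. An algorithm chooses pools adaptively and may be randomized. For every $X\subseteq[n]$ and every random seed, it must output $X$ and place each user in at most $\Delta$ tests. We write $T$ for its number of tests and put
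$$a=1-\frac1\Delta,\qquad b=1-\frac1{\Delta-1}.$$
Unless stated otherwise, $\Delta\ge2$ is fixed, $n$ is sufficiently large, and implied constants depend only on $\Delta$ and on the parameter $\kappa$ below.

### 2.1 Untrusted ML Predictions

The algorithm receives advice $\tilde p\in[0,1]^n$. We assume that $\sum_ip_i\le d$ and $\sum_i\tilde p_i\le d$, where $1\le d\le n$. The prediction error is
$$D(p,\tilde p)=\sum_{i=1}^n\Big(p_i\ln\frac{p_i}{\tilde p_i}-p_i+\tilde p_i\Big).$$
Every summand is nonnegative.

In [1] both totals equal $d$, and $D$ is then the pseudo KL-divergence used there. We also let the advice misjudge the total. Our upper bounds therefore cover equal totals. The remark in Appendix D extends the randomized lower bound to that case for integer $d\le\min\{C,n/2\}$. We do not claim such an extension for the deterministic lower bound.

### 2.2 Performance Benchmarks

Under a cap, we replace the entropy by
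$$\Phi(p)=\sum_{i=1}^np_i^{\,a}.$$

**Definition 1 (Expected $\kappa$-Regret).** For $\kappa\ge1$, let
$$\mathsf{ER}_\kappa(\mathsf{ALG};\varepsilon)=\sup_{D(p,\tilde p)\le\varepsilon}\big\{\mathbb E_p[T(\mathsf{ALG};\tilde p)]-\kappa\Phi(p)\big\}.$$

The benchmark in [1] is $T^*(p)$, the least expected cost of an algorithm that knows $p$. In our model, Theorem 1 gives $T^*(p)=O(\Phi(p)+\ln^2n)$, and Lemma 3 gives $T^*(p)=\Omega(\Phi(p))$ when $p$ takes boundedly many values. Corollary 2 restates our results in terms of $T^*$.

## 3 Detecting Malicious Users with Few Tests per User

The algorithm uses two procedures, both given in Appendix A. Procedure 1 searches a pool whose size is set by the advice. Procedure 2 needs no advice. Define
$$\lambda=\frac{\Delta+59}{e}\,\Delta^{3/(2\Delta-2)}.$$
As $\Delta\to\infty$, we have $\lambda=\Delta/e+O(\log\Delta)$.

**Lemma 1.** *Let $z\ge1$. Procedure 1 classifies any pool of at most $\lceil z^{\Delta-1}\rceil$ untested users within the cap, reporting the malicious users one at a time.*

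*(i) At each report and at termination, it has used at most $1+(\lambda z+7(\Delta+59))f$ tests, where $f$ is the number of reports so far.*

*(ii) At each report, every unclassified user has a test left. For $1\le j<\Delta$, only $O(z^j)$ of them have exactly $j$ tests left.*

### 3.1 Warm-Up: Why Is a Safety Threshold Not Enough?

Fix a consistency budget $C\in[\ln^2n,n]$ and set
$$Z=(n/C)^{1/(\Delta-1)},\qquad\eta=Z^{-\Delta}.$$
We will often use the relations
$$n\eta^a=C,\qquad n\eta=C/Z,\qquad n^{1/\Delta}=C^{1/\Delta}Z^a,\qquad\eta\ge n^{-2}.\tag{1}$$
Let $q_i$ be $\max\{\tilde p_i,\eta\}$ rounded up to a power of two. Users with equal $q_i$ form a *class*, and there are $O(\log n)$ classes.

Applying Lemma 1 within each class, with $z=q^{-1/\Delta}$, gives
$$\mathbb E[T]=O\Big(\log n+\sum_iq_i^a+\sum_ip_iq_i^{-1/\Delta}\Big).\tag{2}$$
With correct advice, the threshold $\eta$ adds only $O(C)$ tests. With wrong advice, (2) may charge $Z$ for each malicious user, and $Zd$ in total. To do better, an algorithm must notice the error before it has spent the tests of many malicious users.

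### 3.2 Our Solution: Adding an Alarm

We stop trusting a class once it has produced many more malicious users than predicted. The constant $K=K(\Delta)\ge2$ is fixed in Appendix C.

**Algorithm 1: Group Testing with Limited Participation (GTLP).** For each class, with $N$ users and value $q$:

1. Set $z=q^{-1/\Delta}$, $\mu=Nq$ and $h=\lceil K(\mu+1)\rceil$.
2. Order the users by index (deterministic version) or uniformly at random (randomized version).
3. Cut the order into consecutive pools of sizes $1,2,4,\dots$, with sizes capped at $\lceil z^{\Delta-1}\rceil$.
4. Run Procedure 1 on the pools in order.
5. At the $h$-th report in the class, raise the *alarm* and abandon step 4. Group the unclassified users by their number of remaining tests, and run Procedure 2 on each group.

GTLP needs to know neither $d$ nor $\varepsilon$.

## 4 Theoretical Results

### 4.1 Expected Regret Analysis

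The prediction error enters through three quantities:
$$k=\min\{\varepsilon,d\},\qquad w=\min\Big\{1,\frac{\varepsilon}{\ln(e+\varepsilon Z/C)}\Big\},\qquad\ell=\min\Big\{\frac{\varepsilon}{\ln n},d\Big\}.$$
Define
$$\rho_{\rm rand}(\varepsilon)=C+n^{1/\Delta}k^a+Zw,\qquad\rho_{\rm det}(\varepsilon)=\rho_{\rm rand}(\varepsilon)+Z\min\{\ell,\ell^{\,b}\}.$$
Below, $\rho$ means $\rho_{\rm rand}$ for randomized algorithms and $\rho_{\rm det}$ for deterministic ones.

**Theorem 1 (Expected $\kappa$-Regret).** *Fix $\Delta\ge2$ and let $\ln^2n\le C\le n$. If $D(p,\tilde p)\le\varepsilon$, then GTLP satisfies*
$$\mathbb E[T]\le\big(16+8^{1/\Delta}(\lambda+1)\big)\Phi(p)+7(\Delta+59)\sum_ip_i+O(\rho(\varepsilon)).$$
*Hence there is a constant $\kappa_\Delta$ such that $\mathsf{ER}_\kappa(\mathrm{GTLP};\varepsilon)=O(\rho(\varepsilon))$ for all $\kappa\ge\kappa_\Delta$ and $\varepsilon\ge0$.*

The term $n^{1/\Delta}k^a$ pays for finding $k$ users whom the advice missed. The term $Zw$ pays for the first surprise in a trusted pool. The extra deterministic term arises because $\ell$ malicious users can hide together in that pool. All three are unavoidable.

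**Theorem 2.** *Fix $\Delta\ge2$ and $\kappa\ge1$. There are constants $c,c'>0$ such that the following hold for every algorithm, every $\varepsilon\ge0$ and every $C\in[\ln^2n,n]$.*

*(a) $\mathsf{ER}_\kappa(\mathsf{ALG};\varepsilon)\ge c\,n^{1/\Delta}k^a$.*

*(b) If $\mathsf{ER}_\kappa(\mathsf{ALG};0)\le\kappa C$, then $\mathsf{ER}_\kappa(\mathsf{ALG};\varepsilon)\ge c\,\rho(\varepsilon)-c'C$.*

**Definition 2 (Consistency and Robustness, after [1]).** An algorithm is *$C$-consistent* if its regret at $\varepsilon=0$ is at most $C$. It is *$B$-robust* if its regret is at most $B$ for every $\varepsilon$.

**Corollary 1.** *Fix $\Delta\ge2$ and $\kappa\ge\kappa_\Delta$. Let $R=d(n/d)^{1/\Delta}$ and $\ln^2n\le C\le R$. The optimal robustness of $O(C)$-consistent algorithms is $\Theta(R+Z)$ with randomization and $\Theta(R+Zd^{\,b})$ without it. GTLP attains both.*

**Corollary 2.** *Replace $\Phi$ by $T^*$ in Definition 1. Then Theorem 2(b) still holds, even for advice taking at most two values. For advice with at most $m$ classes, GTLP has regret $O(\rho(\varepsilon))$ with $\kappa=O(m)$.*

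Against $T^*$, our bounds thus match with constant $\kappa$ when the advice has boundedly many risk levels. For arbitrary advice, our upper bound needs $\kappa=O(\log n)$.

### 4.2 The Leading Constant

**Theorem 3.** *Let $\Delta\ge2$ and $1\le d\le n$ be arbitrary integers. Let $T_\Delta(n,d)$ be the optimal worst-case number of tests for deterministically finding at most $d$ malicious users, with at most $\Delta$ tests per user. Then*
$$\frac\Delta e\,d\Big(\frac nd\Big)^{1/\Delta}-\Delta d\ \le\ T_\Delta(n,d)\ \le\ (\lambda+1)\,d\Big(\frac nd\Big)^{1/\Delta}+7(\Delta+60)d.$$
*In particular, if $\Delta\to\infty$ and $\Delta=o(\log(n/d))$, then $T_\Delta(n,d)=(1/e+o(1))\Delta d(n/d)^{1/\Delta}$.*

The lower bound is a form of the counting bound in [7]. The upper bound is new, and it improves on $\Delta$-stage splitting only when $\Delta$ is large.

## 5 When Is Best-of-Both-Worlds Performance Possible?

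An algorithm that ignores the advice can achieve robustness $O(R)$. Within the range of Corollary 1, a deterministic algorithm can keep that robustness exactly when $C=\Omega((n/d)^{1/\Delta})$. Randomization lowers this requirement by a factor $d^{\Delta-2}$.

The table gives the orders of robustness for $\Delta=3$ and $d=n^{0.1}$, where $R=n^{0.4}$.

| Consistency $C$ | Threshold alone, bound (2) | Deterministic optimum | Randomized optimum |
|---|---|---|---|
| $n^{0.1}$ | $n^{0.55}$ | $n^{0.5}$ | $n^{0.45}$ |
| $n^{0.2}$ | $n^{0.5}$ | $n^{0.45}$ | $n^{0.4}$ |
| $n^{0.3}$ | $n^{0.45}$ | $n^{0.4}$ | $n^{0.4}$ |

## 6 Conclusion

With a constant number of tests per user, even a constant KL error causes polynomial regret. We determined the optimal regret against the benchmark $\Phi$, both with and without randomization. The same search procedure gives the optimal leading constant for advice-free testing when $\Delta\to\infty$ and $\Delta=o(\log(n/d))$.

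Two questions remain. One is whether the same regret is attainable against $T^*$ with constant $\kappa$ when the advice has many classes. The other is the exact leading constant in Theorem 3 for fixed $\Delta$.

## Appendix A: Testing Procedures

For integers $v\ge2$ and $j\ge0$, let $\mathcal L_j(v)$ be the set of integer sequences $1\le x_1<\dots<x_j$ with $x_i\le vi$ for all $i$. These are the preorder positions of the non-root internal nodes in a $v$-ary tree with $j+1$ internal nodes, with the root at position $0$. Their number is the Fuss–Catalan number [13]
$$P_j(v)=\frac1{j+1}\binom{v(j+1)}{j}.$$
Given $z\ge1$, set
$$v^*=1+\big\lceil\Delta^{3/(2\Delta-2)}z/e\big\rceil,\qquad t=(\Delta+59)v^*,\qquad v_j=\Big\lceil\frac t{j+60}\Big\rceil.$$
Then $v_0\ge\dots\ge v_{\Delta-1}=v^*$.

**Procedure 1: Search$(A,J)$.** The pool $A$ has at most $P_J(v_J)$ users, each with $J+1$ tests left. The initial call has $J=\Delta-1$.

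1. Test $A$. If the test is negative, clear $A$ and return.
2. Give the users distinct labels from $\mathcal L_J(v_J)$.
3. For $j=J,\dots,1$, split $A$ by the value of $x_j$. Test the nonempty parts in decreasing order of $x_j$ until one is positive. Clear the negative parts, let $Q_j$ be the union of the untested parts, and replace $A$ by the positive part.
4. Report the single user in $A$.
5. For $j=1,\dots,J$, cut $Q_j$ into as few pools of size at most $P_{j-1}(v_{j-1})$ as possible. Call Search on each with parameter $j-1$.

The constraint $x_i\le vi$ keeps the leftover sets $Q_j$ small. This is what allows them to be handled cheaply with their remaining tests.

**Procedure 2: Fallback$(A,j)$.** The set $A$ has $N$ users, each with $j\ge1$ tests left.

1. If $j=1$, test every user individually and return.
2. Otherwise, repeatedly test the next $\lceil(N/(f+1))^{1-1/j}\rceil$ users, or all that remain if there are fewer. Here $f$ is the number of malicious users found so far in $A$. Resolve each positive pool at once by calling Fallback on it with parameter $j-1$.

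## Appendix B: Useful Lemmas

**Proof of Lemma 1.** We first record two estimates. For $j\ge1$,
$$\frac{P_j(v)}{P_{j-1}(v)}=v\prod_{r=1}^{v-1}\frac{vj+r}{(v-1)j+r+1}\le v\Big(\frac v{v-1}\Big)^{v-1}\le ev.\tag{3}$$
For $v'\ge v$,
$$\frac{P_j(v')}{P_j(v)}=\prod_{r=0}^{j-1}\frac{v'(j+1)-r}{v(j+1)-r}\ge\Big(\frac{v'}v\Big)^j.\tag{4}$$

*Correctness.* Since $\Delta!\le e\Delta^{\Delta+1/2}e^{-\Delta}$,
$$P_{\Delta-1}(v^*)\ge\frac{((v^*-1)\Delta)^{\Delta-1}}{\Delta!}\ge\frac{(e(v^*-1))^{\Delta-1}}{\Delta^{3/2}}\ge z^{\Delta-1}.$$
As $P_{\Delta-1}(v^*)$ is an integer, the initial call is valid. Within a call, a user in $Q_j$ has taken $1+J-j$ tests and has $j$ left, so the recursive calls are valid too. The reported user has taken $J+1$ tests, the last of which was individual and positive.

*Part (i).* Charge to each reported user the tests in step 3 of its call, and one test for each pool created in step 5. This covers every test except the first. Write $v=v_J$.

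The label values tested in step 3 strictly decrease, also from one round to the next, and they lie in $[1,vJ]$. So step 3 uses at most $vJ$ tests. Since $|Q_j|\le P_j(v)$, estimates (3) and (4) bound the number of new pools by
$$J+ev\sum_{i=0}^{J-1}(v/v_i)^i.\tag{5}$$

Put $y=t/v-60$, so that $y\le J$. For $i<J$ we have $v/v_i\le\min\{1,(i+60)/(y+60)\}$. At most $J-y$ indices in (5) satisfy $i\ge y$, and
$$v(J-y)=v(J+60)-t\le J+60.$$
The terms with $i<y$ sum to at most $20$. This is clear if $y\le20$. If $y>20$, each such term is at most
$$\exp\Big(-\frac{i(y-i)}{y+60}\Big)\le\exp\Big(-\frac{\min\{i,y-i\}}8\Big),$$
and these sum to at most $2/(1-e^{-1/8})<20$.

Because $20e<60$, the whole charge is at most
$$vJ+J+20ev+e(J+60)\le t+5(J+60)\le(v^*+5)(\Delta+59)\le\lambda z+7(\Delta+59).$$

*Part (ii).* At most $\Delta$ calls are active at once. At a report, every unclassified user has some number $j\ge1$ of tests left and lies in the set $Q_j$ of an active call. By (3), each such set has size at most $(ev_0)^j=O(z^j)$. ∎

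The next lemma bounds the cost after an alarm.

**Lemma 2.** *On $N$ users, of whom $r$ are malicious, Fallback with parameter $j\le\Delta$ uses $O(N^{1/j}(r+1)^{1-1/j})$ tests.*

**Proof.** We use induction on $j$, the case $j=1$ being clear. Step 2 forms at most $1+N^{1/j}(r+1)^{1-1/j}$ pools.

Consider a pool formed when $f+1=g\le N$ that contains $s\ge1$ malicious users. By induction, it costs $O((N/g)^{1/j}s^{1-1/(j-1)})$ tests. Since $g+s\le2gs$,
$$g^{-1/j}s^{1-1/(j-1)}\le2s(g+s)^{-1/j}\le2\sum_{i=g+1}^{g+s}i^{-1/j}.$$
Different pools give disjoint ranges of $i$ within $[2,r+1]$. The right-hand sides therefore sum to $O((r+1)^{1-1/j})$. ∎

The last lemma is a variable-length version of the counting argument in [7].

**Lemma 3.** *Let $G\subseteq[n]$. Condition on the seed, the outcomes so far, and the states of all users outside $G$. Suppose that $S=X\cap G$ then has mean size $\mu$, and that $\Pr[S=S_0]\le q^{|S_0|}$ for all $S_0$. If every user of $G$ has at most $j\ge1$ tests left, then under this conditioning*
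$$\mathbb E[T]\ge j\mu\big(q^{-1/j}/e-1\big)\qquad\text{and}\qquad\mathbb E[T]\ge\mu q^{-1/j}/6.$$

**Proof.** Let $\delta=eq^{1/j}$. For the first bound we may assume $\delta<1$. For each remaining test, record whether its pool meets $S$. This binary string determines the rest of the run, so these strings form a prefix-free code for $S$. The string for $S$ has at most $j|S|$ ones.

The weights $\delta^{\#\text{ones}}(1-\delta)^{\#\text{zeros}}$ of the codewords sum to at most one. Gibbs' inequality gives
$$\mu\ln\frac1q\le H(S)\le j\mu\ln\frac1\delta+\mathbb E[T]\ln\frac1{1-\delta}.$$
Thus $j\mu\le\mathbb E[T]\,\delta/(1-\delta)$, which is the first bound.

Each $i\in X$ must be the only malicious member of some tested pool, since otherwise $X\setminus\{i\}$ would give the same outcomes. Hence $\mathbb E[T]\ge\mu$. Adding $j$ times this inequality to the first bound gives $(j+1)\mathbb E[T]\ge j\mu q^{-1/j}/e$, and the second bound follows. ∎

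## Appendix C: Proof of Theorem 1

**Step 1: Consequences of the error bound.** If $p_i>Mq_i$, then user $i$ contributes at least $p_i(\ln M-1)$ to $D(p,\tilde p)$. So for $M>e$,
$$\sum_{i:\,p_i>Mq_i}p_i\le\frac\varepsilon{\ln M-1}.\tag{6}$$
Call a user *underrated* if $p_i>8q_i$, and *regular* otherwise. By (6), the underrated users have total probability at most $k$.

If $q_i>16p_i$, then either $q_i<2\eta$ or $\tilde p_i>q_i/2>8p_i$. In the second case, user $i$ contributes at least $\tilde p_i/2$ to $D$, so the values $q_i$ of these users sum to at most $4k$. By (1) and Hölder's inequality,
$$\sum_{i:\,q_i>16p_i}q_i^a\le2C+4n^{1/\Delta}k^a.\tag{7}$$

**Step 2: The cost of one class.** Let $Y$ and $U$ count the regular and the underrated malicious users of the class. Their means are $\nu\le8\mu$ and $u$. The alarm is raised exactly when $Y+U\ge h$. In that case, let $W\ge1$ be the number of malicious users in the pool from step 3 of GTLP in which it is raised.

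The class has at most $Nq^a+O(\log n)$ pools. By Lemma 1(i), step 4 of GTLP costs at most
$$Nq^a+O(\log n)+\big(\lambda z+7(\Delta+59)\big)Y+O(z\min\{U,h\}).\tag{8}$$
By Lemmas 1(ii) and 2, an alarm adds
$$O\big(N^{1/\Delta}(Y+U)^a+zW^b\big)\tag{9}$$
tests, with a constant independent of $K$. Note that $N^{1/\Delta}=z\mu^{1/\Delta}$.

Suppose that the alarm is raised and $Y>U$. Then $Y\ge h/2\ge\mu$, so (9) is at most $c_1zY$ for some $c_1=c_1(\Delta)$. By independence,
$$\mathbb E[Y;\,Y\ge h/2]\le\frac{\mathbb E[Y(Y-1)]}{h/2-1}\le\frac{\nu^2}{K\mu/2}\le\frac{16\nu}K.$$
Fix $K=\max\{2,16c_1\}$. This case then contributes at most $z\nu$ in expectation.

Let $\mathcal E$ be the event that the alarm is raised and $U\ge Y$. On $\mathcal E$ we have $U\ge h/2\ge1$ and $W\le Y+U\le2U$. Since $h=O(\mu+1)$ and $\min\{U,\mu\}\le\mu^{1/\Delta}U^a$, we always have
$$z\min\{U,h\}=O\big(z\mathbf 1[U\ge1]+N^{1/\Delta}U^a\big).\tag{10}$$
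By Jensen's inequality, the expected cost of the class is therefore at most
$$Nq^a+\big((\lambda+1)z+7(\Delta+59)\big)\nu+O\big(\log n+N^{1/\Delta}u^a+z\min\{1,u\}+z\,\mathbb E[W^b;\mathcal E]\big).\tag{11}$$

**Step 3: Summing over classes.** By (7), the terms $Nq^a$ sum to at most $16\Phi(p)+O(\rho)$. Regular users satisfy $p_iq_i^{-1/\Delta}\le8^{1/\Delta}p_i^a$, so $\sum z\nu\le8^{1/\Delta}\Phi(p)$. The logarithmic terms total $O(C)$, and Hölder's inequality gives $\sum N^{1/\Delta}u^a\le n^{1/\Delta}k^a$.

We next show that $\sum z\min\{1,u\}=O(Zw)$. The values $z$ are distinct powers of $2^{1/\Delta}$ and are at most $Z$, so $\sum z=O(Z)$. With $y=\varepsilon Z/C$, it remains to show that
$$\sum zu=O\big(Z\varepsilon/\ln(e+y)\big).$$
If $y\le e^4$, this follows from $\sum u\le\varepsilon$. Otherwise, (6) shows that users with $p_i>q_i\sqrt y$ contribute at most $4Z\varepsilon/\ln y$. Every other underrated user satisfies $p_iq_i^{-1/\Delta}\le y^{1/(2\Delta)}p_i^a$. By Hölder's inequality and (1), these users contribute at most
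$$y^{1/(2\Delta)}n^{1/\Delta}\varepsilon^a=Z\varepsilon\,y^{-1/(2\Delta)}=O(Z\varepsilon/\ln y).$$
Only the last term of (11) remains.

**Step 4: The randomized version.** Fix $X$ such that $\mathcal E$ holds, and let $r=Y+U$. Let $s$ be the position of the $h$-th malicious user in the random order. Then $\mathbb E[s]=h(N+1)/(r+1)\le hN/r$.

The alarm is raised in the pool containing position $s$, and that pool ends before position $2s$. Given $s$, each later malicious user lies in $(s,2s]$ with probability at most $2s/N$. Hence
$$\mathbb E[W\mid X]\le h+2r\,\mathbb E[s]/N\le3h\le6\min\{U,h\}.$$
Since $W^b\le W$, estimate (10) reduces the last term of (11) to terms already bounded.

**Step 5: The deterministic version.** On $\mathcal E$ we have $W^b\le2U^a$. So the classes with $z\le n^{1/\Delta}$ contribute $O(k^a\sum z)=O(n^{1/\Delta}k^a)$, where the sum is over those classes.

In a class with $z>n^{1/\Delta}$, let $V$ count the malicious users with $p_i>q\sqrt z$. By (6), $\mathbb E[V]=O(\ell)$. Therefore
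$$\mathbb E[V^b;\,V\ge1]=O(\min\{\ell,\ell^{\,b}\}).$$
In any pool, the other users have total probability at most $2z^{\Delta-1}q\sqrt z\le2n^{-1/(2\Delta)}$. The probability that some pool contains $6\Delta$ malicious users of this kind is at most
$$n\big(2n^{-1/(2\Delta)}\big)^{6\Delta}=O(n^{-2}).$$
Outside this event, $W\le V+6\Delta$. As $zW\le n^2$ always holds,
$$z\,\mathbb E[W^b;\mathcal E]=O\big(1+z\min\{1,u\}+z\min\{\ell,\ell^{\,b}\}\big).$$
Summing over classes gives $O(\rho_{\rm det})$.

Finally, $\sum_ip_i\le\Phi(p)$ yields the regret bound for both versions. ∎

## Appendix D: Proof of Theorem 2

Taking $p=\tilde p=0$ shows that the regret is nonnegative. It therefore suffices to treat the terms of $\rho$ one at a time, and we may assume $\varepsilon>0$. Let $A$ be a sufficiently large constant depending on $\Delta$ and $\kappa$.

**Step 1: The term $n^{1/\Delta}k^a$.** Put $M=\lceil(12\kappa)^\Delta\rceil$, $N=M\lfloor n/M\rfloor\ge n/2$ and $x=k/(2M)$. Split $N$ of the users into groups of size $M$. The advice is $x/N$ on these users and zero elsewhere.

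To define $p$, choose one user uniformly and independently from each group and give it probability $xM/N\le1$. All other users get zero. Every such $p$ satisfies
$$D(p,\tilde p)=x\ln M\le\varepsilon,\qquad\kappa\Phi(p)=\kappa x^a(N/M)^{1/\Delta}\le x^aN^{1/\Delta}/12.$$
Averaged over $p$, the set $X$ has mean size $x$, and $\Pr[X=S]\le(x/N)^{|S|}$ for all $S$. Lemma 3 gives $\mathbb E[T]\ge x^aN^{1/\Delta}/6$. So some $p$ has regret at least $x^aN^{1/\Delta}/12$. This proves (a).

**Step 2: The term $Zw$.** Put $x=w/2$. We may assume $Zx\ge AC$, since otherwise the term is $O(C)$. In particular, $Z\ge2C$.

Use the advice $\tilde p_i=\eta$ for all $i$. By (1), its total is $C/Z\le1/2$, and $\Phi(\tilde p)=C$. If this advice is correct, then $\mathbb E[T]\le2\kappa C$ by hypothesis, and $X$ is empty with probability at least $1/2$. So the cost $T_0$ on the empty set satisfies
$$\mathbb E[T_0]\le4\kappa C.\tag{12}$$

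Fix the seed. On input $\{i\}$, the set of times at which $i$ is tested determines the run, and hence determines $i$. This set is nonempty, has at most $\Delta$ elements, and has least element at most $T_0$. Thus at most $T_0L^{\Delta-1}$ singletons are resolved within $L$ tests.

Take $L=(n/(8\kappa C))^{1/(\Delta-1)}=\Omega(Z)$. By (12), a uniformly random singleton needs more than $L$ tests with probability at least $1/2$.

Now let $p_i=x/n$ for all $i$. Then $D(p,\tilde p)\le x\ln(xZ/C)\le\varepsilon$. Also $\Pr[|X|=1]\ge x/2$, so $\mathbb E[T]\ge xL/4=\Omega(Zx)$. On the other hand, (1) gives
$$\Phi(p)=C^{1/\Delta}(Zx)^a\le A^{-1/\Delta}Zx.$$
For large $A$, the regret is $\Omega(Zw)$. This proves (b) for randomized algorithms.

**Step 3: The deterministic term.** Put $x=\ell/2$ and $N=\lceil n/(4\kappa C)\rceil$. The term $Z\min\{\ell,\ell^{\,b}\}$ is already $O(\rho_{\rm rand})$ in three cases:

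- If $x<1$, it is $O(Z\min\{1,\varepsilon/\ln n\})=O(Zw)$, because $Z/C\le n$.
- If $Z<2C$, then $Z^\Delta<2n$, and the term is $O(n^{1/\Delta}k^a)$.
- If $N<Ax$, then $Z^{\Delta-1}=O(x)$, and the term is $O(x)=O(n^{1/\Delta}k^a)$.

Assume that none of these holds, and use the advice of Step 2. Since $Z\ge2C$, inequality (12) applies and gives $T_0\le4\kappa C$. The run on the empty set tests every user. Hence some test of that run, say the $\tau$-th, is the first test for all users in a set $G$ of size $N$.

Let $p_i=x/N$ on $G$ and $p_i=0$ elsewhere. By (1),
$$D(p,\tilde p)\le x\ln(1/\eta)\le2x\ln n\le\varepsilon.$$
The first $\tau-1$ outcomes are negative. The $\tau$-th is positive exactly when $X\ne\emptyset$, which has probability at least $1/2$ because $x\ge1$. Given this event, every user of $G$ has $\Delta-1$ tests left, and each set $S$ has probability at most $(2x/N)^{|S|}$.

Applying Lemma 3 and multiplying by $\Pr[X\ne\emptyset]$ gives
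$$\mathbb E[T]\ge\frac x{12}\Big(\frac Nx\Big)^{1/(\Delta-1)},\qquad\text{whereas}\qquad\Phi(p)=x\Big(\frac Nx\Big)^{1/\Delta}.$$
Since $N/x\ge A$, the regret is $\Omega(N^{1/(\Delta-1)}x^b)=\Omega(Z\ell^{\,b})$. ∎

**Remark (Equal totals).** Let $d\le\min\{C,n/2\}$ be an integer. The randomized bound in (b) also holds when both vectors must sum to exactly $d$. Run Steps 1 and 2 on $n-d$ users, and use the other $d$ users to make up the totals. This adds at most $d\le C$ to $\Phi$.

In Step 1, pad both vectors identically. In Step 2, give $d-1$ padding users probability one. Give the last the missing mass, which is at least $1/2$ in both vectors. The divergence is then at most $x\ln(2xZ/C)\le\varepsilon$. Conditioning on all padding users being malicious changes only the constants.

## Appendix E: Remaining Proofs

**Proof of Corollary 1.** For large $\varepsilon$ we have $k=\ell=d$ and $w=1$, which are their maximum values. Theorem 1 gives the upper bounds. Theorem 2(a) shows that the robustness is $\Omega(R)$. Since $R\ge C$, this absorbs the term $c'C$ in Theorem 2(b), and the lower bounds follow. ∎

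**Proof of Corollary 2.** Theorem 1, with correct advice and budget $\ln^2n$, gives $T^*(p)=O(\Phi(p)+\ln^2n)$. So for a large constant $\kappa'$, the $\kappa'$-regret against $\Phi$ exceeds the $\kappa$-regret against $T^*$ by at most $O(C)$. Theorem 2(b) therefore transfers. Its proof uses only advice with at most two values.

For the upper bound, let $G$ consist of the users in one class who satisfy $q/16\le p_i\le8q$. Lemma 3, with $8q$ in place of $q$, gives $\sum_{i\in G}p_i^a=O(T^*(p))$. The underrated users contribute at most $n^{1/\Delta}k^a$ to $\Phi(p)$, and (7) covers the rest. Thus $\Phi(p)=O(mT^*(p)+\rho(\varepsilon))$, and Theorem 1 applies. ∎

**Proof of Theorem 3.** Take $z=(n/d)^{1/\Delta}$ and split the users into at most $dz+1$ pools of size at most $\lceil z^{\Delta-1}\rceil$. Lemma 1(i), whose constants are explicit, bounds the total cost by
$$dz+1+d\big(\lambda z+7(\Delta+59)\big).$$
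This gives the upper bound.

For the lower bound, let $X$ be a uniformly random $d$-subset. Each such set has probability $\binom nd^{-1}\le(d/n)^d$. The first inequality of Lemma 3 uses correctness only on the support of $X$. With $q=d/n$ and $j=\Delta$, it gives the claim. ∎
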